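\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sqz}{\operatorname{sqz}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Col}{\operatorname{Col}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}

\title{The sample complexity of SqueezeFit:\\A sharp lower bound by expansive motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SqueezeFit is a semidefinite program that looks for a low-rank projection under which differently labeled points stay apart.
McWhirter, Mixon and Villar proved that it can recover a planted rank-$r$ projection in $\R^d$ from order $rd$ noisy points.
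We show that this count can be improved by a logarithmic factor and no further.
For $\log d\ll r\ll d$, exact recovery requires $(1-o(1))\,rd/(2\log(rd))$ points, whatever the configuration, the labels and the positive noise level.
We construct two-class examples that attain this bound.
For all $r\leq d/2$, the optimal order is $d+rd/\log d$.
\end{abstract}

\section{Introduction}

For many convex programs in signal recovery, we know both that a certain amount of random data suffices and that slightly less does not~\cite{ALMT}.
Less is known in compressive classification, where one seeks a few linear measurements that determine the label of a signal~\cite{BMR}.
McWhirter, Mixon and Villar~\cite{MMV} proposed to learn such measurements from a labeled dataset $\cD$ in $\R^d$.
Writing $\mathcal{Z}(\cD)$ for the set of differences between differently labeled points, their program \textbf{SqueezeFit} is
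\begin{equation}
\text{minimize}\quad\tr M\quad\text{subject to}\quad z^\top Mz\geq\Delta^2~~\forall z\in\mathcal{Z}(\cD),\quad 0\preceq M\preceq I.
\tag{$\sqz(\cD,\Delta)$}
\end{equation}
They showed that it exactly recovers a planted projection once it sees enough noisy copies of every point.
This raises a question about the limits of the method:
\begin{center}
\textit{How few labeled points can SqueezeFit use and still recover the planted projection?}
\end{center}
We study their Gaussian model, and we give the program every advantage.

\begin{problem}[sample complexity of SqueezeFit]
\label{prob}
Put $m=d-r$, write $\R^d=\R^r\oplus\R^m$, and let $\Pi$ be the orthogonal projection onto $T=\R^r$.
Given labeled points $\cD_0=\{(x_i,y_i)\}_{i\in[n]}$ in $T$, with repetitions allowed, draw independent standard Gaussian vectors $g_i\in\R^m$ and put
\[
\cD=\{(x_i+\sigma g_i,y_i)\}_{i\in[n]}.
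\]
Say that SqueezeFit \textbf{recovers} $T$ if some $M\in\arg\sqz(\cD,\Delta)$ has $\Col(M)=T$.
What is the least $n=N(d,r)$ for which some choice of $\cD_0$, $\Delta>0$ and $\sigma>0$ gives recovery with probability at least $1/2$?
\end{problem}

The guarantee in~\cite[Theorem~14]{MMV} starts from $a$ points that span $T$ and are \textbf{$\Delta$-fixed}.
By~\cite[Theorem~7]{MMV}, this means that the shortest vectors in $\mathcal{Z}(\cD_0)$ have length $\Delta$ and span $T$, and so $a\geq r+1$.
Each point is then repeated $b$ times, where $b$ is at least a constant multiple of $m$.
At best, this gives $N(d,r)=O(rd)$.
We prove that
\[
N(d,r)\asymp d+\frac{rd}{\log d}\qquad(1\leq r\leq d/2),
\]
and we find the leading constant on both sides of the transition at $r\asymp\log d$ (see Theorem~\ref{thm.main}):
\[
N(d,r)=(1+o(1))\cdot\begin{cases}d&\text{if }r\ll\log d,\\[3pt] \dfrac{rd}{2\log(rd)}&\text{if }\log d\ll r\ll d.\end{cases}
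\]

The main point is the lower bound, which holds for every configuration, however degenerate, and for arbitrarily weak noise.
The obstruction is geometric.
If some linear function of the noise, viewed as a velocity field, moves the points $x_i$ away from each other, then SqueezeFit profits from tilting out of $T$.
A Gaussian velocity field is expansive in this sense with probability at least $n^{-n}$, and so it typically lies within squared distance about $2n\log n$ of an expansive one.
The linear function has $rm$ parameters with which to close this gap, which suggests the threshold $2n\log n=rm$.

Two difficulties stand between this count and a proof.
First, the available velocity fields do not form a uniformly random subspace, so neither Gordon's escape theorem~\cite{Gordon} nor the kinematic formula~\cite{ALMT} applies.
Theorem~\ref{thm.fill} supplies a substitute with the same sharp constant, in which distance is measured in the operator norm.
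Second, the squared distance $2n\log n$ might be concentrated in a few of the $r$ directions.
Theorem~\ref{thm.position} removes this possibility by a linear change of the configuration, which may be singular.

The lower bound in~\cite[Section~3]{MMV} concerns the noise level for one particular configuration.
Closer to our problem is the theory of storage capacity, which begins with Cover's threshold $n=2m$ for linear separability~\cite{Cover}.
Recently, Barnfield, Kim, Nichani, Lee and Lu~\cite{BKNLL} took both the $x_i$ and the $g_i$ to be independent Gaussian vectors, with $r=m$.
They proved that $2n\log n=rm$ is the threshold for the existence of a matrix $W$ with $\langle x_i,Wg_i\rangle>\langle x_j,Wg_i\rangle$ for all $i\neq j$.
Giorlandino, Goldt and Maillard~\cite{GGM} obtained the same threshold in a decoupled model, and they explain its order by a count similar to the one above.
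Such a $W$ gives an expansive motion, so~\cite{BKNLL} implies a lower bound for Gaussian configurations.
That argument relies on the near-orthogonality of the $x_i$, whereas Problem~\ref{prob} requires us to treat all configurations.

Section~2 develops the geometry and probability behind the lower bound.
Section~3 states the results for Problem~\ref{prob} and proves the lower bound, Section~4 constructs the matching examples, and Section~5 discusses what remains open.

\section{Model-free theory}

Throughout, $X\in\R^{n\times r}$ and $G\in\R^{n\times m}$ have rows $x_i$ and $g_i$, unless other sizes are specified.
We write $\xi$ for a standard Gaussian $n\times r$ matrix, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm.
Lipschitz constants refer to $\|\cdot\|_F$.
We use two standard facts.
\begin{itemize}
\item[(G1)]
A standard Gaussian $p\times q$ matrix has expected norm at most $\sqrt p+\sqrt q$.
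If $p\geq q$, then with probability at least $1-2e^{-t^2/2}$, its singular values lie within $\sqrt q+t$ of $\sqrt p$.
The latter holds with $C(\sqrt q+t)$ if the rows are instead independent and uniform on the sphere of radius $\sqrt q$~\cite[Sections~5.3 and~5.4]{Vershynin}.
\item[(G2)]
An $L$-Lipschitz function $\phi$ of a standard Gaussian vector satisfies $\E e^{t(\phi-\E\phi)}\leq e^{t^2L^2/2}$ for all $t\in\R$~\cite[Theorem~5.5]{BLM}.
Hence its variance is at most $L^2$, each tail at distance $t$ from the mean has probability at most $e^{-t^2/(2L^2)}$, and the maximum of $k$ such centered functions has expectation at most $L\sqrt{2\log k}$.
\end{itemize}

\subsection{The geometry of exact recovery}

The following notion comes from rigidity theory; see~\cite{RSS}.

\begin{definition}
A matrix $U\in\R^{n\times r}$ with rows $u_i$ is an \textbf{expansive motion} of $X$ if $\langle x_i-x_j,u_i-u_j\rangle\geq0$ for all $i,j$.
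These motions form a closed convex cone $\cE(X)$.
\end{definition}

For symmetric $S\in\R^{r\times r}$, note that $U\in\cE(XS)$ if and only if $US\in\cE(X)$.
The next two lemmas are deterministic.
The first gives a condition for failure, and the second a condition for success.

\begin{lemma}
\label{lem.tilt}
Suppose $G\Theta-X\in\cE(XS)$ for some $\Theta\in\R^{m\times r}$ and some nonzero $S\succeq0$, and let $\sigma>0$.
For every $M$ with $0\preceq M\preceq I$ and $\Col(M)=T$, there is $M'$ such that $0\preceq M'\preceq I$, $\tr M'<\tr M$, and $z^\top M'z\geq z^\top Mz$ for every difference $z$ of two points of $\cD$.
In particular, SqueezeFit does not recover $T$.
\end{lemma}

\begin{proof}
Write $M=\operatorname{diag}(A,0)$ with $0\prec A\preceq I$.
Put $B=\Theta^\top/(2\sigma)$, and for small $t>0$, define
\[
M'=\begin{pmatrix}A-tS&tSB\\ tB^\top S&t^{3/2}I\end{pmatrix}.
\]
We have $A-tS\succ0$, and its Schur complement is $t^{3/2}I-O(t^2)$, so $M'\succeq0$.
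Once $tB^\top SB\preceq(1-t^{3/2})I$, we also have
\[
I-M'\succeq t\begin{pmatrix}S&-SB\\-B^\top S&B^\top SB\end{pmatrix}\succeq0.
\]
The trace changes by $mt^{3/2}-t\tr S<0$.
Finally, for $x=x_i-x_j$, $g=g_i-g_j$ and $z=x+\sigma g$, the hypothesis gives $z^\top(M'-M)z\geq t\langle Sx,\Theta^\top g-x\rangle\geq0$.
\end{proof}

For the second lemma, take $\Delta=1$, and call $(i,j)$ a \textbf{contact pair} if $y_i\neq y_j$ and $\|x_i-x_j\|=1$.
Given weights $\gamma_{ij}\geq0$ on the contact pairs, define
\begin{gather*}
A(\gamma)=\sum\gamma_{ij}(x_i-x_j)(x_i-x_j)^\top,\qquad
B(\gamma)=\sum\gamma_{ij}(g_i-g_j)(g_i-g_j)^\top,\\
\Psi(\gamma)=\sum\gamma_{ij}(g_j-g_i)(x_i-x_j)^\top.
\end{gather*}
The following is a stable form of the dual certificate used in~\cite{MMV}.

\begin{lemma}
\label{lem.cert}
Suppose $\|x_i-x_j\|\geq1$ whenever $y_i\neq y_j$, and suppose $\lambda_{\min}(A(\gamma))>\sigma^2\|B(\gamma)\|$.
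Then every $M\in\arg\sqz(\cD,1)$ satisfies
\[
\|M-\Pi\|_F\leq\frac{\sqrt8\,\sigma\|\Psi(\gamma)\|_F}{\lambda_{\min}(A(\gamma))-\sigma^2\|B(\gamma)\|}.
\]
In particular, if $\Psi(\gamma)=0$, then $\arg\sqz(\cD,1)=\{\Pi\}$.
\end{lemma}

\begin{proof}
Write $M$ in blocks and put $\tau=\tr(I-M_{11})$.
Since $\Pi$ is feasible, we have $\tr M\leq r$, that is, $\tr M_{22}\leq\tau$.
Since $M^2\preceq M$, it follows that $\|M_{21}\|_F^2\leq\tau$ and $\|M-\Pi\|_F^2\leq2\tau$.
Summing the constraints with weights $\gamma$ gives
\[
\tr A=\sum\gamma_{ij}\leq\langle A,M_{11}\rangle-2\sigma\langle\Psi,M_{21}\rangle+\sigma^2\langle B,M_{22}\rangle.
\]
Thus $\lambda_{\min}(A)\tau\leq\langle A,I-M_{11}\rangle\leq2\sigma\|\Psi\|_F\sqrt\tau+\sigma^2\|B\|\tau$, and the result follows.
\end{proof}

\subsection{The size of the expansion cone}

\begin{lemma}
\label{lem.entropy}
If $X$ has at most $a$ distinct rows, then
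\[
\E\min_{U\in\cE(X)}\|\xi-U\|_F^2\leq2n\log a+1.
\]
\end{lemma}

\begin{proof}
We use the familiar monotonicity of optimal assignments.
Permuting the rows of $X$ produces at most $a^n$ distinct matrices $X'$, and by exchangeability, each is equally likely to maximize $\langle X',\xi\rangle$.
If $X$ itself is a maximizer, then comparing with the transposition of rows $i$ and $j$ gives $\langle x_i-x_j,\xi_i-\xi_j\rangle\geq0$.
Hence the Frobenius distance $\phi$ from $\xi$ to $\cE(X)$ vanishes with probability at least $a^{-n}$.
By (G2), we have $a^{-n}\leq e^{-(\E\phi)^2/2}$ and $\operatorname{Var}\phi\leq1$.
\end{proof}

\begin{definition}
Given a convex cone $\cK\subseteq\R^{n\times r}$ containing $0$, put $f_\cK(U)=\inf_{V\in\cK}\|U-V\|$.
The \textbf{defect} of $\cK$ is $w(\cK)=\E f_\cK(\xi)$.
\end{definition}

The function $f_\cK$ is subadditive, positively homogeneous and $1$-Lipschitz.
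It does not change if $\cK$ is replaced by its closure.
When passing from Lemma~\ref{lem.entropy} to the defect, we need to gain a factor of $\sqrt r$.
We accomplish this by a change of position, in the spirit of Forster's transform~\cite{Forster}.

\begin{theorem}
\label{thm.position}
For every $\zeta>0$, there is $C_\zeta>0$ with the following property.
If $X$ has at most $a$ distinct rows, then there is a nonzero $S\succeq0$ such that
\[
w(\cE(XS))\leq(1+\zeta)\sqrt{\frac{2n\log a}{r}}+C_\zeta\sqrt r.
\]
\end{theorem}

\begin{proof}
Put $k=2n\log a+1$.
For $S\succ0$, let $R_S(U)$ be $U$ minus its Euclidean projection onto $\cE(XS)$.
This is the projection onto the polar cone, so $R_S$ is $1$-Lipschitz and $\|R_S(U)\|_F\leq\|U\|_F$.
It is also continuous in $S$, since $R_S(U)=U-VS^{-1}$, where $V$ minimizes the strongly convex function $\|U-VS^{-1}\|_F^2$ over the fixed cone $\cE(X)$.
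Therefore
\[
\Phi(S):=\E\,R_S(\xi)^\top R_S(\xi)
\]
is continuous, and it is invariant under positive scaling of $S$.
By Lemma~\ref{lem.entropy}, it takes values in the compact convex set $\{A\succeq0:\tr A\leq k\}$.

For each integer $\beta\geq1$, Brouwer's theorem provides $A_\beta$ in this set with $A_\beta=\Phi(e^{-\beta A_\beta})$.
Put $S_\beta=e^{-\beta A_\beta}/\|e^{-\beta A_\beta}\|$ and $R_\beta=R_{S_\beta}$.
Let $P_\beta$ be the spectral projection of $A_\beta$ for its eigenvalues in $[0,k/r+1]$.
Since $\lambda_{\min}(A_\beta)\leq k/r$, we have
\begin{equation}
\label{eq.decay}
\|(I-P_\beta)S_\beta\|\leq e^{-\beta}.
\end{equation}
For each unit vector $v$, the function $\|R_\beta(\xi)P_\beta v\|$ is $1$-Lipschitz, and its second moment is $v^\top P_\beta A_\beta P_\beta v\leq k/r+1$.
Take a $\frac{\zeta}{1+\zeta}$-net of the unit sphere of $\R^r$ with at most $(3+2/\zeta)^r$ points.
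Then (G2) gives
\begin{equation}
\label{eq.net}
\E\|R_\beta(\xi)P_\beta\|\leq(1+\zeta)\Big(\sqrt{k/r+1}+\sqrt{2r\log(3+2/\zeta)}\Big).
\end{equation}

Pass to a subsequence along which $S_\beta\to S$, so that $S\succeq0$ and $\|S\|=1$.
Fix $U$.
Along a further subsequence, the bounded matrices $R_\beta(U)P_\beta$ converge to some $R$ whose norm is the limit inferior of their norms.
Along it, \eqref{eq.decay} gives $(U-R_\beta(U))S_\beta\to(U-R)S$.
The matrices on the left lie in the closed cone $\cE(X)$, and so $U-R\in\cE(XS)$.
We conclude that
\[
f_{\cE(XS)}(U)\leq\liminf_\beta\|R_\beta(U)P_\beta\|
\]
for every $U$.
Fatou's lemma and \eqref{eq.net} complete the proof.
\end{proof}

\subsection{Conditions for a cone to fill space}

Given a convex cone $\cK\subseteq\R^{n\times r}$ and a matrix $G\in\R^{n\times\ell}$, define the larger convex cone
\[
\cK[G]:=\cK+\{G\Theta:\Theta\in\R^{\ell\times r}\}.
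\]

\begin{theorem}
\label{thm.fill}
For every $\epsilon\in(0,1)$, there is $c>0$ with the following property.
Suppose $r\leq cm$ and $w(\cK)^2\leq(1-\epsilon)m$, and let $G$ be a standard Gaussian $n\times m$ matrix.
Then $\cK[G]=\R^{n\times r}$ with probability at least $1-\epsilon$.
\end{theorem}

For $r=1$, this is the polar form of Gordon's theorem~\cite{Gordon} for convex cones.
The constant is sharp whenever $r=o(m)$.
Indeed, if $\cK$ consists of the matrices whose first $m+1$ rows vanish, then $w(\cK)\leq\sqrt{m+1}+\sqrt r$, and yet $\cK[G]$ is never the whole space.

We will expose the columns of $G$ in blocks, as in the multistage constructions of Kim and Roche~\cite{KR} and of~\cite{BKNLL}.
The first lemma below shows that a small block reduces $w^2$ by nearly its number of columns.
The second gives quadratic convergence once $w$ is small.
In both, $G$ is a standard Gaussian $n\times\ell$ matrix and $w=w(\cK)$.

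\begin{lemma}
\label{lem.slow}
There is a universal constant $C$ such that for $r\leq\min\{\ell,n\}$ and $\eta>0$,
\[
\E\bigg(w(\cK[G])-\frac{\sqrt{1+\eta^2}\,w^2}{w+\eta\sqrt\ell}\bigg)_+\leq C\eta\sqrt r+\frac1{\eta\sqrt\ell}.
\]
\end{lemma}

\begin{lemma}
\label{lem.fast}
For every $\ell\geq1$, we have $\E\,w(\cK[G])\leq2(\sqrt\ell+\sqrt r)\,w^2/\ell$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.fill}]
If $n\leq m$, then $G$ is almost surely surjective, so assume $n>m$.
It suffices to show that along any sequence of instances with $r/m\to0$, the failure probability is eventually at most $\epsilon$.
Put $\zeta=\epsilon/200$ and $\theta=\epsilon^3\zeta^2$, and define
\[
\kappa_0=1-\epsilon,\qquad\kappa_{j+1}=\frac{\kappa_j^2}{\kappa_j+\theta}.
\]
While $\kappa_j\geq(\epsilon\zeta)^2$, we have $\kappa_j-\kappa_{j+1}=\theta/(1+\theta/\kappa_j)\geq\theta/(1+\epsilon)$.
Hence the first $J$ with $\kappa_J<(\epsilon\zeta)^2$ satisfies $J\theta\leq1-\epsilon^2$.

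Adjoin $J$ blocks of $\lfloor\theta m\rfloor$ columns of $G$ in turn, producing cones $\cK=\cK_0,\ldots,\cK_J$.
Apply Lemma~\ref{lem.slow} conditionally to $\cK_j$ with $\eta=\sqrt{\theta/\kappa_j}$.
The fraction in that lemma increases with $w$, and at $w=(\sqrt{\kappa_j}+o(1))\sqrt m$, it equals $(\sqrt{\kappa_{j+1}}+o(1))\sqrt m$.
The right-hand side is $o(\sqrt m)$.
By Markov's inequality and induction on $j$, we have $w(\cK_J)\leq\epsilon\zeta\sqrt m$ with probability $1-o(1)$.

There remain $L\geq\epsilon^2m\geq r$ unused columns, and in the above event, $w_0:=w(\cK_J)\leq\zeta\sqrt L$.
For $1\leq j\leq\log_2L$, adjoin a block of $\lfloor2^{-j}L\rfloor\geq2^{-j-1}L$ columns, and let $w_j$ be the resulting defect.
By Lemma~\ref{lem.fast}, the conditional expectation of $w_j$ is at most $2^{j+3}w_{j-1}^2/\sqrt L$.
Given $w_{j-1}\leq4^{1-j}\zeta\sqrt L$, the probability that $w_j>4^{-j}\zeta\sqrt L$ is therefore at most $128\zeta\cdot2^{-j}$.
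Outside an event of total probability at most $128\zeta+o(1)<\epsilon$, we obtain
\[
w(\cK[G])\leq4\zeta L^{-3/2}<(2\pi r)^{-1/2}.
\]

On the other hand, a convex cone $\cK'\neq\R^{n\times r}$ lies in a halfspace $\{U:\langle F,U\rangle\leq0\}$ with $\|F\|_F=1$.
Then $f_{\cK'}(U)\geq\langle F,U\rangle_+/\sqrt r$, and so $w(\cK')\geq(2\pi r)^{-1/2}$.
Thus $\cK[G]=\R^{n\times r}$.
\end{proof}

In proving the two lemmas, we may assume $\cK$ is closed, and we write $f=f_\cK$.
If $A$ is a standard Gaussian $n\times k$ matrix and $D\in\R^{k\times r}$ has $\|D\|\leq1$, then
\begin{equation}
\label{eq.contract}
\E f(U+\eta AD)\leq\E f(U+\eta\xi)
\end{equation}
for all $U$ and $\eta$.
This follows from Jensen's inequality, since adding an independent copy of $\xi(I-D^\top D)^{1/2}$ to $AD$ produces a standard Gaussian matrix.

\begin{proof}[Proof of Lemma~\ref{lem.slow}]
Put $t=\eta\sqrt\ell$, $\lambda(U)=f(U)/(f(U)+t)$ and $h(U)=\E f(U+\eta\xi)$.
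We claim that every fixed $U$ satisfies
\begin{equation}
\label{eq.pointwise}
\E\big(f_{\cK[G]}(U)-\lambda(U)h(U)\big)_+\leq C\eta\sqrt r.
\end{equation}
Choose $O\in\R^{n\times r}$ with orthonormal columns and $D\in\R^{r\times r}$ with $\|D\|\leq1$ such that $U-f(U)OD\in\cK$.
Take the polar decomposition $G^\top O=QP$, where $Q^\top Q=I_r$ and $P\succeq0$.
Let $Z$ be an independent standard Gaussian $r\times r$ matrix.
Since $(I-OO^\top)G$ is independent of $G^\top O$, the matrix $\xi':=(I-OO^\top)GQ+OZ$ is standard Gaussian.
Moreover,
\[
GQ=\sqrt\ell\,O+\xi'+E,\qquad E:=O(P-\sqrt\ell\,I-Z),
\]
and $\E\|E\|\leq C'\sqrt r$ by (G1).
Writing $\lambda=\lambda(U)$, we have $\lambda t=(1-\lambda)f(U)$, and so
\[
U-\lambda\eta\,GQD=(1-\lambda)\big(U-f(U)OD\big)+\lambda\big(U-\eta\xi'D-\eta ED\big).
\]
The first summand lies in $\cK$, whence $f_{\cK[G]}(U)\leq\lambda f(U-\eta\xi'D)+\eta\|E\|$.
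The variable $f(U-\eta\xi'D)$ has mean at most $h(U)$ by \eqref{eq.contract}, and variance at most $\eta^2$ by (G2).
This proves \eqref{eq.pointwise}.

Averaging over $U=\xi$ gives $\E(w(\cK[G])-\E[\lambda(\xi)h(\xi)])_+\leq C\eta\sqrt r$.
The functions $\lambda$ and $h$ have Lipschitz constants at most $1/t$ and $1$, so their covariance is at most $1/t$.
Finally, $\E\lambda(\xi)\leq w/(w+t)$ by concavity, and $\E h(\xi)=\sqrt{1+\eta^2}\,w$ by homogeneity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.fast}]
Fix $U$, and choose $R$ with $U-R\in\cK$ and $\|R\|=f(U)$.
Subtracting $GG^\top R/\ell$ from $U$ shows that $\ell f_{\cK[G]}(U)\leq f((\ell I-GG^\top)R)$.
We apply the usual Gaussian decoupling.
Let $G'$ be an independent copy of $G$, and put $A_\pm=(G'\pm G)/\sqrt2$.
These are independent standard Gaussian matrices, and
\[
G'G'^\top-GG^\top=A_+A_-^\top+A_-A_+^\top.
\]
Since $\E G'G'^\top=\ell I$, Jensen's inequality, subadditivity, \eqref{eq.contract} and (G1) give
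\[
\ell\,\E f_{\cK[G]}(U)\leq2\,\E f(A_+A_-^\top R)\leq2w\,\E\|A_-^\top R\|\leq2w(\sqrt\ell+\sqrt r)f(U).
\]
Now average over $U=\xi$.
\end{proof}

\section{Limits of projection factor recovery with SqueezeFit}

We return to the model of Problem~\ref{prob}.
With the above theory, the lower bound follows quickly.

\begin{theorem}
\label{thm.lower}
For every $\epsilon\in(0,1)$, there is $c>0$ with the following property.
Suppose $x_1,\ldots,x_n\in T$ take at most $a$ distinct values, where $a\geq2$, and
\[
2n\log a\leq(1-\epsilon)\,m\cdot\min\{r,\lfloor cm\rfloor\}.
\]
Then with probability at least $1-\epsilon$, there is no choice of labels, of $\Delta>0$ and of $\sigma>0$ for which SqueezeFit recovers $T$.
If $n\leq m$, the same conclusion holds almost surely.
\end{theorem}

\begin{proof}
Put $r'=\min\{r,\lfloor cm\rfloor\}$, which is positive by hypothesis, and let $X'$ consist of the first $r'$ columns of $X$.
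Theorem~\ref{thm.position} gives a deterministic nonzero $S\succeq0$ with
\[
w(\cE(X'S))\leq(1+\zeta)\sqrt{(1-\epsilon)m}+C_\zeta\sqrt{cm}.
\]
Choose $\zeta$ and then $c$ so small that this is at most $\sqrt{(1-\epsilon/2)m}$ and Theorem~\ref{thm.fill} applies with $\epsilon/2$.
With probability at least $1-\epsilon$, the cone $\cE(X'S)[G]$ then contains $-X'$, meaning $G\Theta-X'\in\cE(X'S)$ for some $\Theta$.
Pad $S$ and $\Theta$ with zeros and apply Lemma~\ref{lem.tilt}.
If $n\leq m$, then $G\Theta=X$ is almost surely solvable, and Lemma~\ref{lem.tilt} applies with $S=I$.
\end{proof}

In words, one may choose the labels and tune $\Delta$ after seeing the noise, and recovery still fails.
Since Lemma~\ref{lem.tilt} lowers the trace without shortening any difference, the theorem holds for every program that minimizes $\tr M$ plus a nonincreasing function of the quantities $z^\top Mz$.
By scaling, the constraint $M\preceq I$ may also be dropped.
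This covers the hinge-loss, nearest-neighbor and $\Delta=0^+$ variants in~\cite[Section~4.1]{MMV}.
In the setting of~\cite{MMV}, with $a$ points repeated $b$ times and $r=o(d)$, the theorem shows that $b\geq(1-o(1))\,rm/(2a\log a)$ is necessary.

The next result provides matching examples, which enjoy the strongest form of recovery.

\begin{theorem}
\label{thm.examples}
Fix $\epsilon>0$, and let $d\to\infty$ with $1\leq r=r(d)\leq d/2$.
In each case below, there are $\sigma>0$ and a $1$-fixed $\cD_0$ with two classes and $n$ points such that $\arg\sqz(\cD,1)=\{\Pi\}$ with probability $1-o(1)$.
\begin{itemize}
\item[(i)]
For every $r$, one may take $n\leq C(d+rd/\log d)$, where $C$ is universal.
\item[(ii)]
If $r=o(\log d)$, one may take $n\leq(1+\epsilon)d$, with all $x_i$ distinct.
\item[(iii)]
If $r/\log d\to\infty$, one may take $n\leq(1+\epsilon)\,rm/(2\log(rd))$.
If moreover $r\geq\log^6d$, one may simultaneously take $\sigma^2=1/(5r)$.
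\end{itemize}
\end{theorem}

Part (ii) has $b=1$ in the notation of~\cite{MMV}, a case in which exact recovery is described there as impossible.
The noise level in (iii) is optimal up to a factor of $5$.
Indeed, if $n\leq d^2$, then with high probability, $\|g_i-g_j\|^2\geq3m/2$ for all $i\neq j$.
For $\sigma^2\geq1/r$, the matrix $\frac{2r}{3m}(I-\Pi)$ is then feasible and has smaller trace than $\Pi$.\footnote{This observation also shows that the hypothesis on $\sigma$ in~\cite[Theorem~14]{MMV} needs adjusting when there are many contact vectors: the proof there bounds a sum over contact pairs as though it had $r$ terms. Our comparison uses only the hypothesis on $b$, which is unaffected.}

We prove Theorem~\ref{thm.examples} in the next section.
Together, the two theorems answer Problem~\ref{prob}.

\begin{theorem}
\label{thm.main}
Let $d\to\infty$ with $1\leq r=r(d)\leq d/2$.
Then $N(d,r)\asymp d+rd/\log d$, with universal constants.
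If $r=o(\log d)$, then $N(d,r)=(1+o(1))d$.
If $r/\log d\to\infty$ and $r=o(d)$, then
\[
N(d,r)=(1+o(1))\frac{rd}{2\log(rd)}.
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm.examples}.
The last sentence of Theorem~\ref{thm.lower} gives $N(d,r)>d-r\geq d/2$, which settles the case $r=o(\log d)$.
For larger $n$, apply Theorem~\ref{thm.lower} with $a=n$.
Taking $\epsilon=1/3$ and $r'=\min\{r,\lfloor cm\rfloor\}\asymp r$ rules out every $n\leq r'm/(6\log d)$, since then $\log n\leq2\log d$.
This gives the order of $N(d,r)$.
Finally, suppose $r=o(d)$ and $n\leq(1-\epsilon)\,rd/(2\log(rd))$.
For large $d$, we have $2n\log n\leq(1-\epsilon)rd\leq(1-\epsilon/2)rm$, and so recovery has probability at most $\epsilon/2<1/2$.
\end{proof}

\section{Extremal examples}

All of our examples have minimum distance $1$ between the two classes, and the differences of their contact pairs span $T$.
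They are therefore $1$-fixed.
In view of Lemma~\ref{lem.cert}, the task is to find weights with $\Psi(\gamma)=0$.
Since $\epsilon$ is arbitrary, we assume $\epsilon\leq1$ and prove the bounds with $1+O(\epsilon)$ in place of $1+\epsilon$.

\subsection{Products of paths and stars}

The \textbf{statistical dimension} $\delta(\cC)$ of a closed convex cone $\cC\subseteq\R^n$ is the expected squared norm of the projection onto $\cC$ of a standard Gaussian vector.
We take the following facts from~\cite{ALMT}.
Statistical dimension is monotone under inclusion and additive over orthogonal direct sums.
The statistical dimensions of a cone and its polar sum to $n$.
The cone of nonincreasing sequences in $\R^u$ has statistical dimension $H_u=\sum_{j\leq u}1/j$.
Finally, by~\cite[Theorem~7.1]{ALMT}, if $t=\delta(\cC)-m\geq0$, then
\begin{equation}
\label{eq.almt}
\Pr\big(\cC\cap\ker G^\top=\{0\}\big)\leq4\exp\Big(\frac{-t^2/8}{\delta(\cC)+t}\Big).
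\end{equation}

Suppose the $x_i$ lie in $\mathbb{Z}^r$ and are labeled by the parity of their coordinate sums.
Write $e_k$ and $\mathbf{1}_i$ for the standard basis vectors of $\R^r$ and $\R^n$.
For $k\in[r]$, let $\cC_k\subseteq\R^n$ be the cone generated by the vectors $\mathbf{1}_i-\mathbf{1}_j$ for which $x_i-x_j=e_k$.

\begin{lemma}
\label{lem.axis}
Suppose $r\leq d/2$, $n=O(d^2)$, and $\delta(\cC_k)\geq(1+\epsilon)m$ for every $k\in[r]$.
Then for $\sigma^2=1/(9rm)$, we have $\arg\sqz(\cD,1)=\{\Pi\}$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
By \eqref{eq.almt} and a union bound, every $\cC_k$ meets $\ker G^\top$ nontrivially with probability at least $1-4re^{-\epsilon^2m/32}$.
For each $k$, this gives nonnegative weights of total mass $1$ on the pairs with $x_i-x_j=e_k$ such that $\sum\gamma_{ij}(g_i-g_j)=0$.
Together, these weights satisfy $\Psi(\gamma)=0$ and $A(\gamma)=I$.
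With probability $1-o(1)$, every $\|g_i\|^2\leq2m$, in which case $\|B(\gamma)\|\leq8rm$.
Now apply Lemma~\ref{lem.cert}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.examples}(i), (ii), and (iii) for $r<\log^6d$]
Take $t$ lists of $u$ lattice points each, lying in spaces whose dimensions sum to $r$.
Their Cartesian product is a list of $u^t$ points in $\mathbb{Z}^r$.
For any multiple $n$ of $u^t$, let $\cD_0$ consist of $n/u^t$ disjoint lattice translates of this product, labeled by parity.
Fix a coordinate $k$.
Then $[n]$ splits into $n/u$ translates of the factor containing that coordinate, and so
\begin{equation}
\label{eq.product}
\delta(\cC_k)\geq\frac nu\,\delta(\cC_k'),
\end{equation}
where $\cC_k'\subseteq\R^u$ is the corresponding cone for that factor alone.

For (ii), take $t=r$, and let each factor be the path $\{1,\ldots,u\}$ with $u=\lfloor d^{1/(2r)}\rfloor\to\infty$.
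Then $\cC_k'$ is polar to the cone of nonincreasing sequences, so $\delta(\cC_k)\geq n(1-H_u/u)=(1-o(1))n$.
Since $u^t\leq\sqrt d$, we may take $n=(1+2\epsilon+o(1))d$ in Lemma~\ref{lem.axis}.

For the other parts, each factor is a star, consisting of the standard basis of some $\R^s$ together with $b=u-s\geq1$ copies of the origin.
After relabeling, $\cC_k'$ is generated by $\mathbf{1}_0-\mathbf{1}_j$ for $j\in[b]$.
It contains a ray, so $\delta(\cC_k')\geq1/2$.
For large $b$, split $[b]$ into $\lceil\log b\rceil$ nearly equal groups.
Given a Gaussian vector $g$, select its smallest entry in each group, and average the corresponding generators to obtain $v\in\cC_k'$.
Then $\|v\|^2=1+1/\lceil\log b\rceil$ and $\E\langle v,g\rangle=(1+o(1))\sqrt{2\log b}$.
Hence
\begin{equation}
\label{eq.star}
\delta(\cC_k')\geq(2-o_{b\to\infty}(1))\log b,\qquad\text{and}\qquad\delta(\cC_k')\geq c\log(2b)\quad\text{for all }b\geq1.
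\end{equation}
Put $u(t)=\lceil r/t\rceil+\lceil\epsilon r/t\rceil$, and note that $u(1)\leq2r\leq d$.
Take the largest $t\in[r]$ with $u(t)^t\leq d$, and set $u=u(t)$.
Since $u(\cdot)$ is nonincreasing, either $t=r$ or $u^{t+1}>d$.
Give each factor dimension $\lfloor r/t\rfloor$ or $\lceil r/t\rceil$, so that each has $b\geq\lceil\epsilon r/t\rceil$.

For (i), take $\epsilon=1$.
Then $u\leq4r/t$ and $2b\geq u\geq2$.
By \eqref{eq.product} and \eqref{eq.star},
\[
\delta(\cC_k)\geq\frac{c\,nt\log u}{4r}\geq c'n\min\Big\{1,\frac{\log d}{r}\Big\}.
\]
Lemma~\ref{lem.axis} therefore applies to a multiple $n=O(d+rd/\log d)$ of $u^t$.

For (iii) with $r<\log^6d$, we have $t\leq\log_2d=o(r)$.
Hence $u=(1+\epsilon+o(1))r/t\to\infty$ and $\log b=(1-o(1))\log u$.
Also, $t\log u>\log d-\log u=(1-o(1))\log(rd)$.
Thus
\[
\delta(\cC_k)\geq(2-o(1))\frac{n\log(rd)}{(1+\epsilon)r}.
\]
Rounding $n$ to a multiple of $u^t$ costs at most $d=o(rm/\log(rd))$.
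Lemma~\ref{lem.axis} therefore applies with $n=((1+\epsilon)^3+o(1))\,rm/(2\log(rd))$.
\end{proof}

\subsection{Spheres around a common center}

Now assume $\log^6d\leq r\leq d/2$, and put
\[
\Lambda=\log d,\qquad\nu=\lceil\Lambda^4\rceil,\qquad s=\Big\lceil\frac{(1+\epsilon)rm}{2\nu\log(rd)}\Big\rceil,\qquad p=\lceil s\Lambda^2\rceil,\qquad J=\lceil2\Lambda\rceil.
\]
Split $\R^r$ into $\nu$ coordinate blocks of nearly equal dimension.
The first class consists of $s$ independent uniform points on the unit sphere of each block.
The second consists of copies of the origin, arranged in groups $0,1,\ldots,J$ of size $p$.
The total number of points is
\[
n=\nu s+(J+1)p=(1+\epsilon+o(1))\frac{rm}{2\log(rd)}.
\]
It suffices to prove recovery for this random configuration, since we may then fix a good realization.
Call an event \textbf{likely} if it has probability $1-O(1/d)$.
We will intersect $O(\nu J)$ likely events, and all error terms below are uniform over them.

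Fix a block, and let $q=(1+o(1))r/\nu$ be its dimension.
Our parameters satisfy
\[
\Lambda=o(q),\qquad q=o(m),\qquad m=o(s),\qquad s=(1+\epsilon+o(1))\frac{qm}{2\log s}.
\]
For the rest of this subsection, $X\in\R^{s\times q}$ and $G\in\R^{s\times m}$ hold the points in this block and their noise vectors.
Put $\Sigma=X^\top X/s$ and $F=G^\top X/s$.
By (G1), it is likely that
\begin{equation}
\label{eq.F}
\|q\Sigma-I\|=o(1),\qquad\|F\|\leq(1+o(1))\sqrt{\frac m{sq}}=\frac{1+o(1)}{\sqrt{1+\epsilon}}\cdot\frac{\sqrt{2\log s}}q.
\end{equation}
Consider one group of the second class, with noise vectors $h_1,\ldots,h_p$.
Weights $\gamma\in\R^{s\times p}$ between the block and the group have $\Psi(\gamma)=\sum\gamma_{ij}(h_j-g_i)x_i^\top$.
Call $\gamma\geq0$ \textbf{balanced} if its row and column sums equal $1/s$ and $1/p$, respectively, up to relative error $\Lambda^{-1/4}$.

\begin{lemma}
\label{lem.round}
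There is a deterministic $\mu$ with $(1-o(1))\sqrt{2\log s}\leq\mu\leq\sqrt q$ for which the following holds.
Let $Q\in\R^{m\times q}$ be a random matrix with orthonormal columns such that $(X,G,Q)$ is independent of $h_1,\ldots,h_p$.
Then one can construct weights $\gamma$ for which it is likely that $\gamma$ is balanced and
\[
\Big\|\Psi(\gamma)+F-\frac\mu qQ\Big\|=o\Big(\frac\mu q\Big).
\]
\end{lemma}

The lemma lets us approximately prescribe $\Psi(\gamma)$.
We correct the error using fresh groups, following the golfing scheme of Gross~\cite{Gross}.

\begin{proof}[Proof of Theorem~\ref{thm.examples}(iii) for $r\geq\log^6d$]
By \eqref{eq.F}, there is $c_0=c_0(\epsilon)\in(0,1/6)$ such that $\rho:=6c_0\mu/q$ satisfies $\|F\|+\rho\leq\mu/q$ for large $d$.
Suppose $E\in\R^{m\times q}$ has $\|E\|\leq\rho$ and $(X,G,E)$ is independent of a given group.
Then $Y=(q/\mu)(F+E)$ has norm at most $1$.
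Since $m\geq2q$, we may choose $O\in\R^{m\times q}$ with orthonormal columns orthogonal to $\Col(Y)$.
The two matrices $Y\pm O(I-Y^\top Y)^{1/2}$ have orthonormal columns and average to $Y$.
Apply Lemma~\ref{lem.round} to both and average the results.
In a likely event, this gives balanced weights with
\begin{equation}
\label{eq.golf}
\|\Psi(\gamma)-E\|\leq\rho/3.
\end{equation}
(If an earlier likely event has failed, choose the two matrices arbitrarily.)

On group $0$, take the uniform weights $\gamma^0_{ij}=1/(sp)$.
Then $\Psi(\gamma^0)=\bar h\bar x^\top-F$, where bars denote averages.
We have $\|\bar x\|^2\leq\|\Sigma\|$, and it is likely that $\|\bar h\|^2\leq2m/p$, so $\|\Psi(\gamma^0)\|\leq2\mu/q$.
Put $E_1=-3c_0\Psi(\gamma^0)$.
For $l=1,\ldots,J$, use group $l$ to obtain $\gamma^l$ satisfying \eqref{eq.golf} with $E=E_l$, and put $E_{l+1}=3(E_l-\Psi(\gamma^l))$.
Each $E_l$ has norm at most $\rho\leq1$ and depends only on $X$, $G$ and earlier groups.
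Telescoping gives
\[
c_0\Psi(\gamma^0)+\sum_{l=1}^J3^{-l}\Psi(\gamma^l)=-E_*,\qquad E_*:=3^{-J-1}E_{J+1},\qquad\|E_*\|\leq d^{-2}.
\]

We remove the last error by perturbing $\gamma^0$.
Let $\Gamma=\frac1p\sum_j(h_j-\bar h)(h_j-\bar h)^\top$ be the sample covariance of group $0$.
It is likely that $\|\Gamma-I\|=o(1)$ and every $\|h_j\|^2\leq2m$.
Replace $\gamma^0_{ij}$ by
\[
\frac{1+\langle Wx_i,h_j-\bar h\rangle}{sp},\qquad W:=c_0^{-1}\Gamma^{-1}E_*\Sigma^{-1}.
\]
The relative change in each weight is $O(d^{-2}q\sqrt m)=O(d^{-1/2})$, so the weights remain balanced.
The row sums do not change, and so $\Psi(\gamma^0)$ increases by exactly $\Gamma W\Sigma=E_*/c_0$.
After normalizing, we have a convex combination of balanced weights with $\Psi=0$.

Since $s,p\gg m$, by \eqref{eq.F} and (G1) it is likely that all balanced weights satisfy
\[
A(\gamma)\succeq\frac{1-o(1)}qI_q,\qquad B(\gamma)\preceq2\sum\gamma_{ij}(g_ig_i^\top+h_jh_j^\top)\preceq(4+o(1))I.
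\]
Multiply the weights for each block by its dimension $q$, and sum over the blocks.
The result has $\Psi=0$, $\lambda_{\min}(A)\geq1-o(1)$ and $\|B\|\leq(4+o(1))r$.
Lemma~\ref{lem.cert} now applies with $\sigma^2=1/(5r)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.round}]
Put $v_j=Q^\top h_j$.
Given $(X,G,Q)$, these are independent standard Gaussian vectors, and so $X$, $G$ and $(v_j)_{j\in[p]}$ are mutually independent.
Put $\alpha=\Lambda^2/s$, and choose $\tau$ so that the cap $\{x:\langle x,e_1\rangle>\tau\}$ has normalized measure $\alpha$ in the unit sphere of $\R^q$.
Define
\[
k_{ij}=\alpha^{-1}\mathbf{1}_{\{\langle x_i,v_j\rangle>\tau\|v_j\|\}},\qquad\gamma_{ij}=\frac{k_{ij}}{sp},\qquad\mu=\E\,k_{ij}\langle x_i,v_j\rangle.
\]
The length and direction of $v_j$ are independent, so $\tau\,\E\|v_j\|\leq\mu\leq\E\|v_j\|\leq\sqrt q$.
To estimate $\tau$, let $t$ be the point at which the standard Gaussian upper tail equals $3\alpha$.
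Then $t^2=(2+o(1))\log s=o(q)$.
For large $d$, with probability at least $\alpha$, the first coordinate of $v_j$ exceeds $t$ and the squares of the others sum to at most $q$.
Hence $\tau\geq t/\sqrt{t^2+q}$, which gives the lower bound on $\mu$.

Each row or column sum of $(\alpha k_{ij})$ is binomial with mean at least $\Lambda^2$.
By the Chernoff bound, $\gamma$ is balanced except with probability $2(s+p)e^{-\Lambda^{3/2}/3}=O(1/d)$.
In that case,
\[
\sum\gamma_{ij}g_ix_i^\top-F=G^\top DX
\]
for a diagonal matrix $D$ with $\|D\|=o(1/s)$.
Since $DX$ is independent of $G$, (G1) makes it likely that this difference has norm $o(\sqrt{m/(sq)})=o(\mu/q)$.

It remains to estimate
\[
\sum\gamma_{ij}h_jx_i^\top=\frac1p\sum_jh_jz_j^\top,\qquad z_j:=\frac1s\sum_ik_{ij}x_i.
\]
Given $(X,Q)$, the summands on the right are independent and identically distributed.
By rotational symmetry, $k_{ij}h_j$ has conditional mean $\mu Qx_i$, so each summand has conditional mean $\mu Q\Sigma$.
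By \eqref{eq.F}, this is within $o(\mu/q)$ of $\mu Q/q$.

Let $\Omega_j$ be the event that $\|h_j\|^2\leq2m$ and $\frac1s\sum_ik_{ij}\leq2$, and put $Z_j=\mathbf{1}_{\Omega_j}h_jz_j^\top$.
We have $\Pr(\Omega_j^c)\leq e^{-c\Lambda^2}$, so it is likely that every $\Omega_j$ occurs.
By Markov's inequality, it is also likely that $\Pr(\Omega_j^c\mid X,Q)\leq e^{-c\Lambda^2/2}$.
Fix such a pair $(X,Q)$ with $\|\Sigma\|\leq2/q$.
Since $\|z_j\|\leq1/\alpha\leq s$, Cauchy--Schwarz shows that truncation changes the mean by at most $s\sqrt m\,e^{-c\Lambda^2/4}=o(1/q)$.
On $\Omega_j$, we have $\|z_j\|\leq2$ and $z_jz_j^\top\preceq\frac2s\sum_ik_{ij}x_ix_i^\top$.
Therefore
\[
\|Z_j\|\leq\sqrt{8m},\qquad\E Z_jZ_j^\top\preceq4I,\qquad\E Z_j^\top Z_j\preceq4m\Sigma.
\]
The matrix Bernstein inequality~\cite[Theorem~1.6]{Tropp} concerns independent centered $m\times q$ matrices $Y_j$ with $\|Y_j\|\leq R$, for which $\|\sum\E Y_jY_j^\top\|$ and $\|\sum\E Y_j^\top Y_j\|$ are at most $V$.
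It states that
\[
\Pr\Big(\Big\|\sum_jY_j\Big\|\geq u\Big)\leq(m+q)\exp\Big(\frac{-u^2/2}{V+Ru/3}\Big).
\]
Apply this to $Y_j=Z_j-\E Z_j$, with $R=O(\sqrt m)$ and $V=O(pm/q)$.
Since $p\geq qm\Lambda/5$ for large $d$, it is likely that
\[
\Big\|\frac1p\sum_j(Z_j-\E Z_j)\Big\|=O\bigg(\sqrt{\frac{m\Lambda}{qp}}+\frac{\sqrt m\,\Lambda}p\bigg)=O\Big(\frac1q\Big)=o\Big(\frac\mu q\Big).
\]
Combining these estimates gives the result.
\end{proof}

\section{Discussion}

We have determined the order of the sample complexity of exact recovery with SqueezeFit for all $r\leq d/2$.
The leading constant remains open in two regimes, namely $r\asymp\log d$ and $r\asymp d$.
In the latter, Theorem~\ref{thm.examples} still gives $(1+o(1))\,r(d-r)/(2\log(rd))$ points, but our lower bound loses a constant factor because Theorems~\ref{thm.position} and~\ref{thm.fill} have errors of order $\sqrt r$.
Also, our product examples are only certified for $\sigma^2=1/(9rm)$.
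How many points are needed for small $r$ when $\sigma^2$ has the optimal order $1/r$?

The lower bound is a limitation of the program, and not of the information in the data.
In the example of Section~4.2, any $m$ points of the second class almost surely span $T^\perp$.
Lemma~\ref{lem.tilt} points to the cause: SqueezeFit never penalizes an increase in the distance between two points.
Can a convex program that also pulls nearby points of the same class together achieve exact recovery from $O(d)$ points for a broad family of configurations?

Finally, the lower bound is specific to exact recovery.
For each $k\in[r]$, take $b$ copies of $e_k$ in one class and $b$ copies of the origin in the other, so that $n=2rb$.
Match these copies in pairs, and give each pair weight $1/b$.
If $n\geq Cd$ for a large constant $C$, then $A(\gamma)=I$, and with high probability, $\|B(\gamma)\|\leq3r$ and $\|\Psi(\gamma)\|_F^2=O(r^2d/n)$.
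For $\sigma^2=1/(5r)$, Lemma~\ref{lem.cert} gives
\[
\|M-\Pi\|_F^2=O(d/n)\cdot\|\Pi\|_F^2
\]
for every optimizer $M$.
Thus $O(d)$ points suffice for any fixed relative error, whereas exact recovery needs order $rd/\log d$ points once $r\geq\log d$.
It would be interesting to find the smallest possible error between these two sample sizes.

\end{document}
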